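# Adaptive Sampling Cancels the Maximization Bias in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive multi-stage sampling algorithm of Chang, Fu, and Marcus spends $N$ samples at each sampled state according to an upper confidence bound rule and backs up their average. We determine the bias when the largest estimated $Q$-value is backed up instead. With a continuous state space and nonadaptive sampling, this backup has a positive bias of order $1/N$. We prove that, for smooth problems, the adaptive rule cancels this term exactly, at every horizon and for any number of actions. What remains is $-(\kappa+o(1))/(2N\ln N)$, where $\kappa\ge0$ is an explicit integral, over the decision boundaries, of the squared difference between the variances of the two tied actions. A slightly larger exploration bonus makes the bias smaller than $1/N$ by a power of $N$. When action gaps are bounded away from zero, the bias is $O(N^{-3/2}\ln N)$, and the exponent $3/2$ is sharp.

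**Keywords:** adaptive sampling, Markov decision process, multi-armed bandit problem, maximization bias

## 1 Introduction

In this paper, we find the sign and size of the bias of the adaptive multi-stage sampling (AMS) algorithm of Chang, Fu, and Marcus (2002) when it backs up the largest of its $Q$-value estimates. AMS estimates the optimal value of a finite horizon Markov decision process (MDP). At each sampled state it allocates $N$ samples by the UCB1 rule of Auer, Cesa-Bianchi, and Fischer (2002) and returns their average. Its bias is $O(\ln N/N)$, with a constant that depends on the smallest action gap.

The 2002 report ends by asking whether the version with a maximum converges. It does, and the proof is short. We ask whether it inherits the upward bias for which maxima of sample means are known (see, e.g., van Hasselt 2013). For a smooth MDP whose optimal trajectories can reach a decision boundary, it does not:

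| Sampling | Backup | Bias |
|---|---|---|
| equal allocation among $K$ actions | maximum | $+(K\kappa_++o(1))/(2N)$ |
| UCB1 | average | $-\Theta(\ln^2N/N)$ |
| UCB1 | maximum | $-(\kappa+o(1))/(2N\ln N)$ |

Here $\kappa_+$ and $\kappa$ integrate $\sigma_a^2+\sigma_b^2$ and $(\sigma_a^2-\sigma_b^2)^2$, respectively, over the states where two optimal actions $a$ and $b$ tie, and $\sigma_a^2$ is the variance of the discounted next-state value under $a$. The last row is the main result.

The result comes from a balance between two known effects. Taking a maximum pushes an estimate up, while optimistic sampling pushes each sample mean down (Nie et al. 2018; Shin, Ramdas, and Rinaldo 2019). At an exact tie the first effect is the larger, but the second extends over a wider range of gaps. We show that their integrals across a decision boundary agree to first order, and we obtain the next term from a pair of reflected Brownian motions.

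Section 2 gives the model, the algorithm, and an informal explanation. Section 3 states and proves the main theorem. Section 4 establishes the first two rows of the table, and Section 5 discusses related work and limitations.

## 2 Adaptive Sampling with the Maximum Backup

### 2.1 Background

Let $(X,A,P,R)$ be an MDP with Borel state space $X$, with $K=|A|\ge2$ actions, horizon $H\ge2$, discount factor $0<\gamma\le1$, initial state $x_0$, and rewards $0\le R\le1/H$. Write $P\phi(x,a)$ for the mean of $\phi(y)$ when $y\sim P(x,a)$. The optimal values satisfy

$$V_H^*=0,\qquad Q_i^*=R+\gamma PV^*_{i+1},\qquad V_i^*(x)=\max_aQ_i^*(x,a).$$

Let $\sigma_i^2(x,a)$ be the variance of $\gamma V^*_{i+1}(y)$ when $y\sim P(x,a)$. The *gap* of action $a$ is $V_i^*(x)-Q_i^*(x,a)$. We denote the second and third smallest gaps by $g_i(x)$ and $g_i'(x)$, with $g_i'=1$ if $K=2$.

We call the MDP *regular* if the following conditions hold.

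- **(R1)** $X=\mathbb R^d$, and $P(x,a)$ has a density $p(y|x,a)$ that vanishes for $y$ outside a fixed compact set $S\ni x_0$. The functions $R(\cdot,a)$ and $p(\cdot|\cdot,a)$ are twice continuously differentiable.
- **(R2)** For $1\le i\le H-1$ and $x\in S$, the gradients $\nabla Q_i^*(x,a)$ of the actions optimal at $x$ are affinely independent.
- **(R3)** $g_0(x_0)>0$.

By (R1), $Q_i^*(\cdot,a)$ and $\sigma_i^2(\cdot,a)$ are $C^2$. Condition (R2) says that $Q$-values cross transversally. Let $\rho_i$ be the density of the stage-$i$ state under the optimal policy. It is Lipschitz and vanishes outside $S$. Let $\Gamma_i^{ab}$ be the set of states in $S$ at which both $a$ and $b$ are optimal, and give it the measure

$$\nu_i^{ab}(dx)=\frac{\gamma^i\rho_i(x)\,\mathcal H^{d-1}(dx)}{|\nabla Q_i^*(x,a)-\nabla Q_i^*(x,b)|},$$

where $\mathcal H^{d-1}$ is surface measure. Summing over $1\le i\le H-1$ and $a<b$, define

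$$\kappa=\sum\int\big(\sigma_i^2(x,a)-\sigma_i^2(x,b)\big)^2d\nu_i^{ab},\qquad \kappa_+=\sum\int\big(\sigma_i^2(x,a)+\sigma_i^2(x,b)\big)\,d\nu_i^{ab}.$$

For example, take $H=3$, $S=[-\frac12,\frac12]$, and two actions with rewards $(1\pm x)/8$ on $S$. Let each action draw $y$ from its own smooth density, independent of $x$ and positive inside $S$. This MDP is regular for all but at most one $x_0$, and $\kappa>0$ exactly when $|y|$ has different variances under the two actions.

### 2.2 Algorithm description

Fix $\alpha\ge0$ and put $\ell_t=\sqrt{2t^\alpha\ln t}$. The choice $\alpha=0$ gives the UCB1 rule used in AMS. Set $\hat V_H=0$.

> **AMS with the maximum backup**
>
> - **Input:** a state $x$, a stage $i<H$, and $N\ge K$. A *sample* of action $a$ is $R(x,a)+\gamma\hat V_{i+1}(y)$, using a fresh $y\sim P(x,a)$ and an independent recursive call.
> - **Initialization:** Take one sample of every action.
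> - **Loop:** At time $t=K,\dots,N-1$, that is, after $t$ samples, sample an action maximizing $\hat Q(a)+\ell_t/\sqrt{T_a}$. Here $T_a$ and $\hat Q(a)$ are the number and the mean of the samples of $a$ so far. Break ties in a fixed order.
> - **Exit:** Return $\hat V_i(x)=\max_a\hat Q(a)$.

All samples lie in $[0,1]$. The original algorithm returns $\sum_aT_a\hat Q(a)/N$ instead.

### 2.3 An informal explanation

Consider two actions with Gaussian samples whose means differ by $\Delta$. The error of the returned value is the estimation error of the selected action, minus the loss from selecting the wrong action. In a continuous state space, $\Delta$ is almost uniformly distributed near zero, so we integrate both terms over $\Delta$.

Near a tie, each action receives about $N/2$ samples. The estimated difference then has variance $2(\sigma_1^2+\sigma_2^2)/N$, and the integrated loss is half of this.

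Action 1 contributes $\sigma_1^2\frac{d}{d\Delta}E[\mathbf 1\{1\text{ is selected}\}/T_1]$ to the estimation error. A clearly better action receives almost all the samples, so this integrates to about $\sigma_1^2/N$. Action 2 likewise contributes $\sigma_2^2/N$, and the total equals the loss. Under equal allocation, the estimation error would be twice as large.

## 3 Convergence Analysis

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and the number of samples is taken sufficiently large.

**Theorem 3.1** *Let $0\le\alpha\le10^{-5}$.*

*(a) For every regular MDP,*

$$E[\hat V_0(x_0)]-V_0^*(x_0)=-\frac{\kappa+o(1)}{2N^{1+\alpha}\ln N}.$$

*(b) For every MDP and every stage $i$, $\sup_x\|\hat V_i(x)-V_i^*(x)\|_2=O(N^{-1/2})$.*

*(c) If $\inf_xg_i(x)>0$ for all $i\le H-2$, the bias is $O(N^{-3/2+\alpha}\ln N)$. For $\alpha=0$, there is such an MDP with three states whose bias is at most $-cN^{-3/2}$ for infinitely many $N$.*

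**Proof of Theorem 3.1:**

We first study a single stage with $n$ samples. The actions have independent sequences of i.i.d. samples, with means $\mu_a$ and variances $\sigma_a^2$. The samples either lie in $[0,1]$ or are Gaussian with $\sigma_a\le1/2$. Put $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, assume $\Delta_a\le1$, and let $\Delta_*$ be the second smallest $\Delta_a$. All one-stage bounds will be uniform over the sample distributions.

Let $\mu_a+W_a(k)$ be the mean of the first $k$ samples of $a$. Let $T_a(t)$ be the count of $a$ at time $t$, with $T_a=T_a(n)$. Define

$$I_a(k,t)=\mu_a+W_a(k)+\ell_t/\sqrt k,\qquad \Lambda(t)=\max_aI_a(T_a(t),t),$$

$$\hat\mu_a=\mu_a+W_a(T_a),\qquad \hat V=\max_a\hat\mu_a,\qquad B_n=E\hat V-\mu^*.$$

We use the parameters

$$\ell=\ell_n,\quad \eta=10^{-4},\quad D=n^{-1/2+\eta},\quad n_0=n^{0.99},\quad k_0=n^{1-2\eta},$$

and note that $\ell^4=o(n^\eta)$.

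Let $\mathcal G$ be the event that, for all $a$ and $k\le j\le n$, both $|W_a(k)|$ and $W_a(j)-W_a(k)$ are at most $1.4\sqrt{\ln n/k}$. As a linear combination of samples, $W_a(j)-W_a(k)$ has squared weights summing to $1/k-1/j$. Hoeffding's inequality therefore gives $\Pr(\mathcal G^c)\le Cn^{-1.92}$. It also shows that $\omega=\max_{a,k\le n}|W_a(k)|$ has bounded moments of every order. By Hölder's inequality,

$$E[(1+\omega)^2;\mathcal G^c]\le Cn^{-1.9}.\tag{1}$$

For $t\ge n_0$ we have $1.4\sqrt{\ln n}\le0.995\,\ell_t$. Hence, on $\mathcal G$,

$$\mu_a+\frac{\ell_t}{200\sqrt k}\le I_a(k,t)\le\mu_a+\frac{2\ell_t}{\sqrt k}\qquad(t\ge n_0,\ k\le n).\tag{2}$$

**Lemma 3.1**

*(i) On $\mathcal G$, $T_a(t)\ge c\ell^2/(\Delta_a^2+\ell^2/n)$ for $n/3\le t\le n$. In particular, $T_a(t)\ge k_0$ at these times if $\Delta_a\le2D$. Also, on $\mathcal G$, every action attaining $\hat V$ has $T_a\ge cn$ and $\Delta_a\le C\ell/\sqrt n$.*

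*(ii) For integers $u\ge4\ell^2/\Delta_a^2$, $\Pr(T_a>u)\le e^{-u\Delta_a^2/2}+2u^{-3}$. Consequently $\|T_a\|_2\le C\ell^2/\Delta_a^2$.*

*(iii) $\|\hat V-\mu^*\|_2\le Cn^{-1/2}$ and $|B_n|\le Cn^{-1/2}/(1+n\Delta_*^2/\ell^2)$.*

**Proof of Lemma 3.1:**

(i) Choose an action with the largest count at time $t$, and let $u<t$ be the last time it was sampled. Its count was then at least $t/K-1$. So $u\ge n_0$, $\ell_u\ge c\ell$, and by (2),

$$\Lambda(u)\le\mu^*+C\ell/\sqrt n.\tag{3}$$

The lower bound in (2) now gives $c\ell/\sqrt{T_a(u)}\le\Delta_a+C\ell/\sqrt n$ for every $a$, which is the bound on the counts.

Take $t=n$. The bound on increments in $\mathcal G$ gives

$$\hat\mu_a\le\Lambda(u)-\frac{\ell_u}{200\sqrt{T_a(u)}}\le\mu^*+\frac{C\ell}{\sqrt n}-\frac{c\ell}{\sqrt{T_a}}.$$

An optimal action has count at least $cn$, so $\hat V\ge\mu^*-C\ell/\sqrt n$. An action attaining $\hat V$ must therefore have $T_a\ge cn$, and then $\Delta_a\le C\ell/\sqrt n$.

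(ii) Let action 1 be optimal. If $T_a>u$, then $I_a(u,t)\ge I_1(k,t)$ for some $k$ and some $t$ with $\max(k,u)\le t<n$. Thus either $W_a(u)\ge\Delta_a/2$, or $W_1(k)<-\ell_{\max(k,u)}/\sqrt k$ for some $k$. These events have probabilities at most $e^{-u\Delta_a^2/2}$ and $\sum_k\max(k,u)^{-4}\le2u^{-3}$. Summing the tail gives the moment bound.

(iii) By (i), on $\mathcal G$,

$$|\hat V-\mu^*|\le\max_{a:\,\Delta_a\le C\ell/\sqrt n}\ \max_{cn\le k\le n}|W_a(k)|.\tag{4}$$

The inner maximum has $L^2$ norm at most $C\sigma_an^{-1/2}$ by Doob's inequality. With (1), this proves the first claim, and also the second when $\Delta_*\le C\ell/\sqrt n$.

For larger $\Delta_*$, we have $\hat V=\hat\mu_1$ on $\mathcal G$, so $B_n=EW_1(T_1)+O(n^{-1.9})$. Wald's equation gives $E[T_1W_1(T_1)]=0$. Therefore

$$|EW_1(T_1)|=\frac{|E[(n-T_1)W_1(T_1)]|}{n}\le\frac{\|n-T_1\|_2\|W_1(T_1)\|_2}{n}\le\frac{C\ell^2}{n^{3/2}\Delta_*^2}.\qquad∎$$

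Next consider two Gaussian actions with means $\Delta$ and $0$ and standard deviations $s=(s_1,s_2)\in[0,\frac12]^2$. Write $b_n(\Delta;s)$ for their bias $B_n$. With $W_1,W_2$ held fixed, $T_1(t)$ is nondecreasing in $\Delta$: whenever two runs have equal counts, the run with the larger $\Delta$ samples action 1 if the other does. The following lemma contains the cancellation.

**Lemma 3.2** *The quantity $n\ell^2\int_{-D}^Db_n(\Delta;s)\,d\Delta$ is bounded uniformly in $n$ and $s$, and for each $s$ it converges to $-(s_1^2-s_2^2)^2$.*

**Proof of Lemma 3.2:**

Let $m=\lfloor(n-1)/2\rfloor$, and let $\hat a$ be the first action to be sampled $m+1$ times. Then $T_{\hat a}\ge n/2$. Decompose

$$\hat V-\mu^*=W_{\hat a}(T_{\hat a})-(\mu^*-\mu_{\hat a})+F,\qquad F=\hat V-\hat\mu_{\hat a}\ge0.\tag{5}$$

*Step 1: the estimation error.* Put $U=\mathbf 1\{\hat a=1\}/T_1$. Differentiating the joint density of the first $n$ samples of action 1 gives $s_1^2\frac d{d\Delta}EU=E[U\,nW_1(n)]$. By optional stopping, $nW_1(n)$ may be replaced by $T_1W_1(T_1)$. Hence

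$$E[W_1(T_1);\hat a=1]=s_1^2\frac d{d\Delta}EU.\tag{6}$$

If $s_1=0$, the left side is simply zero.

We always have $|U-1/n|\le2T_2/n^2$ and $U\le4T_1/n^2$. Use the first bound at $\Delta=D$ and the second at $\Delta=-D$, together with Lemma 3.1(ii). Treating action 2 in the same way, we obtain

$$\int_{-D}^DE\,W_{\hat a}(T_{\hat a})\,d\Delta=\frac{s_1^2+s_2^2}{n}+O(\ell^2n^{-1-2\eta}).\tag{7}$$

*Step 2: the selection loss.* By monotonicity there is a random threshold $\Theta$ such that $\hat a=1$ for $\Delta>\Theta$ and $\hat a=2$ for $\Delta<\Theta$. Thus

$$\int_{-D}^D(\mu^*-\mu_{\hat a})\,d\Delta=\tfrac12\min(\Theta^2,D^2).$$

Always $|\Theta|\le2\omega+\ell$. On $\mathcal G$, applying (2) when $\hat a$ is chosen for the $(m+1)$st time gives $|\Theta|\le2\ell/\sqrt m<D$.

The threshold depends only on the first $m$ samples of each action. Moreover,

$$Y=\Theta+W_1(m)-W_2(m)$$

is unchanged when a constant is added to either sequence $W_a$. So $Y$ is a function of the differences $W_a(k)-W_a(m)$, $k\le m$. For Gaussian samples these are independent of $(W_1(m),W_2(m))$, and hence

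$$E\Theta^2=(s_1^2+s_2^2)/m+EY^2.$$

Since $1/n-1/(2m)=O(n^{-2})$, the main term of (7) cancels. Using (1) on $\mathcal G^c$, we are left with

$$\int_{-D}^Db_n\,d\Delta=E\Big[\int_{-D}^DF\,d\Delta-\frac{Y^2}2\,;\ \mathcal G\Big]+o\Big(\frac1{n\ell^2}\Big),\tag{8}$$

uniformly in $s$.

*Step 3: rescaling.* Put

$$\theta=\frac1{\ell\sqrt m},\qquad v_k=\ell^2\Big(1-\frac mk\Big),\qquad h_k=\ell^2\Big(1-\sqrt{\frac mk}\Big).$$

Let $\beta_1,\beta_2$ be independent two-sided standard Brownian motions. For every $n$, we realize the samples by

$$W_a(k)=s_a\theta\,[\beta_a(v_k)-\beta_a(\ell^2)].$$

This has the required covariance $s_a^2/\max(j,k)$. Replace $\Delta$ by the variable $\zeta=(\Delta+W_1(m)-W_2(m))/\theta$, in which the threshold is $Y/\theta$. At counts $(j,k)$, the difference of the sample means and the difference of the indices, each divided by $\theta$, are

$$M(j,k)=\zeta+s_1\beta_1(v_j)-s_2\beta_2(v_k),\qquad \Psi(j,k)=M(j,k)-\frac{\ell_{j+k}}{\ell}(h_j-h_k).$$

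From time $n/3$ on, the factor $\ell_{j+k}/\ell$ lies in $[\frac12,1]$. On $\mathcal G$, both counts are then at least $k_0$, simultaneously for all $|\Delta|\le D$.

*Step 4: domination.* For an absolute constant $C_0\ge1$, define

$$\Xi=C_0+\max_a\sup_{v\in\mathbb R}\Big(|\beta_a(v)|-3\sqrt{|v|\ln(2+|v|)}\Big).$$

The reflection principle on the blocks $2^{i-1}<|v|\le2^i$ gives $E\Xi^2\le C+C\sum_i2^i2^{-9i/4}<\infty$.

Since $h_k=v_k/(1+\sqrt{1-v_k/\ell^2})$, we have $|h_k|\ge\frac13\min(|v_k|,\ell\sqrt{|v_k|})$. For $k_0\le k\le n$ we also have $2+|v_k|\le n^{3\eta}$, so $\ell^2\ge36^2\ln(2+|v_k|)$. With $C_0$ large enough, it follows that

$$|\beta_a(v_k)|\le\Xi-1+|h_k|/4\qquad(k_0\le k\le n).\tag{9}$$

Work on $\mathcal G$ with $|\Delta|\le D$. If the run visits $(j,k)$ with $j\ge m$, then $k_0\le k\le m+2$. Thus $q=h_j-h_k$ equals $|h_j|+|h_k|+o(1)$, and (9) gives

$$|M(j,k)-\zeta|\le\Xi+q/8.\tag{10}$$

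Suppose $\hat a=1$. Then $\Psi(m,k)\ge0$ at a visited point with $k\le m$, so (10) gives $\zeta\ge-\Xi$.

Let $q'$ be the value of $q$ at the point where action 1 is last sampled. There $\Psi\ge0$, so $3q'/8\le\zeta+\Xi+o(1)$. The final value of $q$ is at most $q'+o(1)$. By (10), $M(T_1,T_2)\ge\frac23\zeta-2\Xi$, while $F/\theta$ is the negative part of $M(T_1,T_2)$.

The case $\hat a=2$ is symmetric. We conclude that on $\mathcal G$,

$$|Y|/\theta\le\Xi,\qquad F/\theta\le3\Xi\,\mathbf 1\{|\zeta|\le3\Xi\}.\tag{11}$$

As $d\Delta=\theta\,d\zeta$ and $\theta^2\sim2/(n\ell^2)$, (8) and (11) prove the uniform bound. They also allow us to compute the limit path by path.

*Step 5: the limiting allocation.* By the Borel–Cantelli lemma, almost surely $\mathcal G$ holds for all large $n$. Any fixed $\zeta$ then corresponds to some $|\Delta|\le D$. Define

$$Z_a(v)=s_a\beta_a(v)-v/2,\qquad J_a(v)=\inf_{u\le v}Z_a(u),\qquad \Phi(v)=J_2(-v)-J_1(v).$$

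The function $\Phi$ is continuous, nondecreasing, and onto $\mathbb R$. For all but countably many $\zeta$, the equation $\Phi(v)=\zeta$ has a unique solution $v(\zeta)$. We claim that for these $\zeta$,

$$(T_1-m)\ell^2/m\to v(\zeta).\tag{12}$$

Fix $w$, and suppose that $T_1>m+wm/\ell^2$ for infinitely many $n$. Fix $u\le w$ and let $j=m+\lfloor um/\ell^2\rfloor$. For these $n$, action 1 is sampled at some point $(j,k)$ with $k_0\le k\le T_2$. So $\Psi(j,k)\ge0$ and $v_k\le-w+o(1)$.

By (9), the inequality $\Psi(j,k)\ge0$ keeps $h_k$ bounded below. Hence $k/m\to1$, $\ell_{j+k}/\ell\to1$, and $h_k-v_k/2\to0$. Along a subsequence $v_k\to u'\le-w$, and in the limit

$$\zeta+Z_1(u)\ge Z_2(u')\ge J_2(-w).$$

Taking the infimum over $u\le w$ gives $\zeta\ge\Phi(w)$. Symmetrically, if $T_2>m-wm/\ell^2$ infinitely often, then $\zeta\le\Phi(w)$. This proves (12).

*Step 6: the constant.* Let $e_a=Z_a-J_a$. For each $v$, $e_a(v)$ is the overall maximum of a Brownian motion with drift $-1/2$ and variance parameter $s_a^2$. It is therefore exponential with mean $s_a^2$. By (12), $Y/\theta\to\Phi(0)=e_1(0)-e_2(0)$, so

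$$\theta^{-2}E[Y^2/2;\mathcal G]\to s_1^4+s_2^4-s_1^2s_2^2.\tag{13}$$

Also by (12), with $v=v(\zeta)$,

$$M(T_1,T_2)\to v+e_1(v)-e_2(-v).$$

If $v>0$, then $\hat a=1$ for large $n$. These values of $\zeta$ contribute

$$\int_0^\infty\big(e_2(-v)-e_1(v)-v\big)^+\,d\Phi(v)$$

to the limit of $\int(F/\theta)\,d\zeta$. The measure $d\Phi$ has two parts. The part from $J_2(-v)$ is carried by $\{e_2(-v)=0\}$, where the integrand vanishes. The part $-dJ_1(v)$ is carried by $\{e_1(v)=0\}$ and is independent of $e_2$. Its mean is $dv/2$, because $EJ_1(v)=-v/2-s_1^2$. The expected contribution is thus

$$\frac12\int_0^\infty E(e_2(0)-v)^+dv=\frac{s_2^4}2.$$

The values with $v<0$ contribute $s_1^4/2$ in the same way. Substituting these and (13) into (8) gives

$$\theta^{-2}\int_{-D}^Db_n\,d\Delta\to\tfrac12(s_1^4+s_2^4)-(s_1^4+s_2^4-s_1^2s_2^2)=-\tfrac12(s_1^2-s_2^2)^2.$$

Since $\theta^2\sim2/(n\ell^2)$, the lemma follows. ∎

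Inside the recursion, the samples are not Gaussian and their distributions depend on $N$. The next lemma reduces them to the case just treated.

**Lemma 3.3** *Let the samples lie in $[0,1]$, and let $|\Delta|\le D$ and $s\in[0,\frac12]^2$. Suppose that $|\mu_1-\mu_2-\Delta|\le n^{-2/3}$, that $|\sigma_a^2-s_a^2|\le n^{-0.4}$ for $a=1,2$, and that $\Delta_a\ge n^{-\eta}$ for $a\ge3$. Then*

$$|B_n-b_n(\Delta;s)|\le Cn^{-1/2-2\eta}.$$

**Proof of Lemma 3.3:**

If $\max(s_1,s_2)\le n^{-2\eta}$, both biases are $O(n^{-1/2-2\eta})$ by (1) and (4). Assume otherwise, and subtract $\mu_2$ from all samples.

*Coupling.* We use Skorokhod's embedding (see, e.g., Durrett 2019). It represents the centered partial sums of action $a$ as a Brownian motion at times $\tau_k$. The increments of $\tau_k$ are i.i.d. with mean $\sigma_a^2$, and are dominated by the Brownian exit time from $[-1,1]$. Evaluating the same motion at the times $ks_a^2$ gives Gaussian partial sums $k\tilde W_a(k)$.

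By Bernstein's inequality, $\max_{k\le n}|\tau_k-ks_a^2|\le2n^{0.6}$ with probability $1-O(n^{-2})$. Combining this with Gaussian tail bounds and Lemma 3.1(ii), the following hold with probability $1-O(n^{-3/2})$:

- $\mathcal G$ holds for both $W$ and $\tilde W$;
- $k|W_a(k)-\tilde W_a(k)|\le n^{1/3}$ for $a=1,2$ and $k\le n$;
- $|\tilde W_a(j)-\tilde W_a(k)|\le2\sqrt{|1/j-1/k|\ln n}$ for $a=1,2$ and $j,k\le n$;
- the total count $r$ of the actions $a\ge3$ is at most $K\sqrt n$.

The exceptional event contributes $O(n^{-3/4})$ to either bias, by the Cauchy–Schwarz inequality. We work outside it.

*Comparison of the counts.* Observe the true run only when it samples action 1 or 2. Its step $u$ is the choice made after $u$ such samples, which occurs at a time between $u$ and $u+r$. Write $I^\circ,T^\circ,\Lambda^\circ$ for its indices, counts, and largest index as functions of the step.

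Let $\delta=n^{-0.6}$, and write $I^+,T^+,\Lambda^+$ for the Gaussian run with means $\Delta+\delta$ and $-\delta$. For $n_0\le k\le n$ and $n_0\le u<n-r$, the discrepancies in the means, the noise, and the clock each change an index by $o(\delta)$. Therefore

$$I_1^\circ(k,u)<I_1^+(k,u),\qquad I_2^+(k,u)<I_2^\circ(k,u).\tag{14}$$

These inequalities may fail at small counts, so we look for a late step at which the two runs are correctly ordered. Let $u^*$ minimize $\min(\Lambda^\circ(u),\Lambda^+(u))$ over $n_0\le u<n-r$. By (3), the minimum is at most $CD$. By (2), a run attaining it has both counts at least $c/D^2\ge n_0$ at step $u^*$.

Suppose $T_1^\circ(u^*)>T_1^+(u^*)$. If the minimum is $\Lambda^+(u^*)$, put $j=T_1^+(u^*)$. The true run sampled action 1 from count $j$ at a step $u$ with $n_0\le j\le u<u^*$. Since $\ell_t$ increases,

$$\Lambda^\circ(u)=I_1^\circ(j,u)<I_1^+(j,u)\le I_1^+(j,u^*)\le\Lambda^+(u^*),$$

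contradicting the choice of $u^*$. If the minimum is $\Lambda^\circ(u^*)$, the same argument applies to action 2, with the runs exchanged. Hence $T_1^\circ(u^*)\le T_1^+(u^*)$.

This order persists. At any subsequent step where the counts coincide, both are at least $n_0$, and (14) applies.

Let $\tilde T_a(\Delta)$ be the final Gaussian counts when the means differ by $\Delta$. We have shown that $T_1\le\tilde T_1(\Delta+2\delta)$, and symmetrically $T_2\le\tilde T_2(\Delta-2\delta)$. By monotonicity, for $a=1,2$,

$$|T_a-\tilde T_a(\Delta)|\le L+r,\qquad L=\tilde T_1(\Delta+2\delta)-\tilde T_1(\Delta-2\delta)\ge0.$$

*Comparison of the estimates.* Shifting $n$ samples of the noisier Gaussian action by $4\delta$ changes their law by at most $C\delta\sqrt n/\max(s_1,s_2)$ in total variation. So $EL\le Cn^{0.9+2\eta}$.

The final counts of actions 1 and 2 are at least $k_0$ in both problems. Outside the exceptional event, the corresponding final sample means therefore differ in expected absolute value by at most

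$$n^{-2/3}+\frac{n^{1/3}+2\sqrt{(EL+K\sqrt n)\ln n}}{k_0}=O(n^{-0.54}).$$

By Lemma 3.1(i), only actions 1 and 2 can attain $\hat V$. The two values of $\mu^*$ differ by at most $n^{-2/3}$, and the lemma follows. ∎

We now apply these lemmas to the recursion, with $n=N$. Let $\epsilon_i(x)=E\hat V_i(x)-V_i^*(x)$, and note that $\epsilon_{H-1}=0$. The call at state $x$ and stage $i$ is a one-stage problem with

$$\mu_a=Q_i^*(x,a)+\gamma P\epsilon_{i+1}(x,a).$$

Denote its one-stage bias by $B^{(i)}(x)$. Lemma 3.1(iii) and backward induction prove (b).

Under the hypothesis of (c), part (b) shows that $\Delta_*$ is bounded away from zero at stages $i\le H-2$. Hence $\sup|\epsilon_i|\le\sup|\epsilon_{i+1}|+C\ell^2N^{-3/2}$, which proves the upper bound in (c).

*Proof of (a).* Near a given point of $S$, only the actions optimal at that point can have small gaps. By (R2), the differences between their $Q$-values can be included among local coordinates. Compactness then gives, for $i\ge1$,

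$$\mathrm{Leb}\{x\in S:g_i\le u\}\le Cu,\qquad \mathrm{Leb}\{x\in S:g_i\le u,\ g_i'\le u'\}\le Cuu'.\tag{15}$$

Suppose $|P\epsilon_{i+1}|\le C\ell/N$ on $S\times A$. By Lemma 3.1(iii),

$$|B^{(i)}(x)|\le\frac{CN^{-1/2}}{1+Ng_i(x)^2/\ell^2}\qquad(x\in S).\tag{16}$$

For $i\ge1$, (15) shows that the right side has integral $O(\ell/N)$ over $S$. The transition densities are bounded on $S\times S$, so $|P\epsilon_i|\le C\ell/N$. By backward induction, these bounds hold at every stage.

In particular, the optimal action also has the largest $\mu_a$ unless $g_i(x)\le C\ell/N$. That set has measure $O(\ell/N)$, and on it the optimal action falls short by $O(\ell/N)$. Unrolling the recursion along the optimal policy gives

$$\epsilon_0(x_0)=B^{(0)}(x_0)+\sum_{i=1}^{H-1}\gamma^i\int B^{(i)}\rho_i\,dx+O(\ell^2/N^2).\tag{17}$$

The first term is $O(\ell^2N^{-3/2})$ by (R3).

Fix $i\ge1$. By (15) and (16), the states with $g_i>D$ or $g_i'<2N^{-\eta}$ contribute $O(\ell^2N^{-1-\eta})$ to the integral. The other states split into disjoint sets $E^{ab}$, $a<b$. Here $E^{ab}$ is the set where $f=Q_i^*(\cdot,a)-Q_i^*(\cdot,b)$ satisfies $|f|\le D$ and every other action has gap at least $2N^{-\eta}$.

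Cover $\Gamma_i^{ab}$ by finitely many $C^2$ charts $x=x(\Delta,w)$ in which $f(x)=\Delta$. Take a subordinate smooth partition of unity near $\Gamma_i^{ab}$. For large $N$, it sums to one on $E^{ab}\cap S$. For a member $\chi$ of the partition, write

$$\gamma^i\chi\rho_i\,dx=\psi(\Delta,w)\,d\Delta\,dw.$$

The function $\psi$ is Lipschitz with compact support, and $\psi(0,w)\,dw=\chi\,d\nu_i^{ab}$ on $\Gamma_i^{ab}$. Let $s(w)$ consist of $\sigma_i(\cdot,a)$ and $\sigma_i(\cdot,b)$ evaluated at $x(0,w)$. We make three replacements in the integral of $B^{(i)}\psi$ over $E^{ab}$.

1. By (b) and the smoothness of $\sigma_i^2$, the variances of the samples of $a$ and $b$ are within $O(D)$ of $s_1(w)^2$ and $s_2(w)^2$. Their means differ by $\Delta+O(\ell/N)$. Lemma 3.3 replaces $B^{(i)}$ by $b_N(\Delta;s(w))$, with integrated error $O(N^{-1-\eta})$.

2. Lemma 3.1(iii) gives $\int_{-D}^D|b_N|\,d\Delta\le C\ell/N$. So replacing $\psi(\Delta,w)$ by $\psi(0,w)$ costs $O(D\ell/N)$.

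3. Replace $E^{ab}$ by $\{|\Delta|\le D,\ x(0,w)\in\Gamma_i^{ab}\}$. On the support of $\psi(0,\cdot)$, this affects only those $w$ for which the best remaining $Q$-value at $x(0,w)$ is within $3N^{-\eta}$ of the common value of $a$ and $b$. By (R2), these $w$ have measure $O(N^{-\eta})$. The cost is $O(\ell N^{-1-\eta})$.

Every error above is $o(1/(N\ell^2))$. Summing over the charts, (17) becomes

$$\epsilon_0(x_0)=\sum_i\sum_{a<b}\int\Big(\int_{-D}^Db_N\big(\Delta;\sigma_i(x,a),\sigma_i(x,b)\big)\,d\Delta\Big)\nu_i^{ab}(dx)+o\Big(\frac1{N\ell^2}\Big).$$

Lemma 3.2 and dominated convergence give $N\ell^2\epsilon_0(x_0)\to-\kappa$. This is (a).

*The example in (c).* Take $\alpha=0$, $H=2$, $\gamma=1$, $X=\{0,\frac14,\frac12\}$, $R(x,a)=x$, and $x_0=0$. Action 1 leads to $\frac14$ or $\frac12$ with equal probability, and action 2 leads to $0$. Then $\hat V=\hat\mu_1$ and $T_2(t)\le16\ell_t^2+1$ always. Apart from ties, action 2 is sampled from count $j$ at time $t$ exactly when

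$$W_1(t-j)<\varphi_j(t):=\ell_t\big(j^{-1/2}-(t-j)^{-1/2}\big)-\tfrac38.$$

Let $k\to\infty$, and let $n$ be the first $t>k$ with $\varphi_k(t)\ge0$. Then $k\sim64\ell^2/9$. On $[n^{1/3},n]$ we have $c/(t\ln n)\le\varphi_k'(t)\le C/t$. In particular, $\varphi_k(n-1)$ and $\varphi_k(n)$ are $O(1/n)$.

Up to time $n^{1/3}$, the count of action 2 is at most $16\ell^2/3+1<k$. With probability $1-o(1/n)$, $|W_1(T_1(t))|\le t^{-1/3}$ at all later times. On this event:

- The count never exceeds $k+1$, because $\varphi_{k+1}(t)\le-c/k$ on $[n^{1/3},n]$.
- It does not exceed $k$ before time $n-n^{3/4}$, because $\varphi_k(t)<-t^{-1/3}$ on $[n^{1/3},n-n^{3/4}]$.
- It reaches $k$ before time $n-1$, because $\varphi_j(t)\ge c/k$ for $j<k$ and $t\ge n-n^{3/4}$.

During the last $n^{3/4}$ steps, $\sqrt n\,(W_1(t-k)-W_1(n))$ tends to zero uniformly, in probability. It follows that $T_2-k-\mathbf 1\{W_1(n)<0\}\to0$ in $L^2$. Wald's equation and the central limit theorem now give

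$$B_n=\frac{E[(T_2-k)W_1(T_1)]}{n-k}\sim-\frac{1}{8\sqrt{2\pi}}\,n^{-3/2}.$$

This completes the proof of Theorem 3.1. ∎

## 4 Comparison with a Nonadaptive Algorithm and the Average Backup

The cancellation needs both the adaptive rule and the maximum. To see this, let $\bar V_0$ be the nonadaptive estimate of Kearns, Mansour, and Ng (2002), which backs up the maximum after $N/K$ samples of each action. Let $\tilde V_0$ be the original AMS estimate, with $\alpha=0$.

**Proposition 4.1** *For a regular MDP, as $N\to\infty$ through multiples of $K$,*

$$E\bar V_0(x_0)-V_0^*(x_0)=\frac{K\kappa_++o(1)}{2N}.$$

*If some $\nu_i^{ab}$ is nonzero, then $E\tilde V_0(x_0)-V_0^*(x_0)=-\Theta(\ln^2N/N)$.*

**Proof of Proposition 4.1:**

Under equal allocation, the one-stage $L^2$ error is $O(N^{-1/2})$. Jensen's and Hoeffding's inequalities give $0\le B_N\le CN^{-1/2}e^{-cN\Delta_*^2}$. Thus (17) and the reduction to the sets $E^{ab}$ remain valid.

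In each chart, substitute $\Delta=z/\sqrt N$. At almost every boundary point only two actions are optimal, and the central limit theorem gives $\sqrt NB^{(i)}\to E(\xi-|z|)^+$, where $\xi$ is centered Gaussian with variance $K(s_1^2+s_2^2)$. The integral of this limit over $z$ is $K(s_1^2+s_2^2)/2$. Dominated convergence proves the first claim.

For the average backup, Wald's equation gives $B_N=-\sum_a\Delta_aET_a/N$. By Lemma 3.1(i) and (ii),

$$\frac{c\,\ell^2\Delta_*}{N(\Delta_*^2+\ell^2/N)}\le-B_N\le\frac{C\ell^2}{N(\Delta_*+\ell/\sqrt N)}.$$

By (15), the upper bound integrates to $O(\ln^2N/N)$. The same induction as before yields (17) with remainder $O(\ln^4N/N^2)$, and now every $B^{(i)}$ is nonpositive. Choose a boundary point with $\rho_i>0$ and exactly two optimal actions. Integrating the lower bound near it, over $N^{-1/4}\le\Delta\le c$, gives at least $c\ln^2N/N$. ∎

Thus the $O(\ln N/N)$ rate of the average backup does not carry over to continuous state spaces, while the maximum backup does better than that rate with the same sampling rule.

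## 5 Concluding Remarks

We know of no earlier statement of the cancellation or of the constant $\kappa$. The maximum backup was proposed by Chang, Fu, and Marcus (2002) and examined numerically in the journal version (Chang, Fu, Hu, and Marcus 2005). We claim no novelty for its convergence. Coulom (2006) compared average and maximum backups in tree search and reported errors of opposite signs.

The closest theoretical work concerns individual sample means in a single bandit problem. Shin, Ramdas, and Rinaldo (2019) showed that optimistic sampling and optimistic selection bias a sample mean in opposite directions. Kalvit and Zeevi (2021) proved that UCB1 divides its samples evenly near a tie. Chen and Lu (2025) obtained a joint central limit theorem for counts and means, and Wang, Chen, and Lu (2026) found the leading bias of each arm that is not uniquely optimal. Theorem 3.1(a) concerns the term that survives after the leading sampling and selection effects have been integrated over the gap and have cancelled.

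Several ingredients are classical. Identities like (6), and the idea of averaging the bias over the parameter, come from sequential analysis (Whitehead 1986; Coad and Woodroofe 1998). The loss in Step 2 of Lemma 3.2 is the simple regret of the most played arm (Bubeck, Munos, and Stoltz 2011). The two parts of Proposition 4.1 are multi-stage counterparts of the nested simulation bias of Gordy and Juneja (2010) and the $\ln^2N$ Bayes regret of Lai (1987).

Our results describe the bias, which is the error left after averaging independent runs. A single run generally still fluctuates at order $N^{-1/2}$, and we make no claim that this algorithm competes in total cost with multilevel methods (Syed and Wang 2023). The cancellation also requires averaging across decision boundaries, so it does not apply at an initial state with an exact tie.

Two questions remain open. We have not determined the exact order of the bias when $\kappa=0$. Also, the restriction $\alpha\le10^{-5}$ comes from unoptimized error bounds, and we do not know which exploration bonus gives the fastest decay.
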